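\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bl}{{\boldsymbol{\lambda}}}
\newcommand{\bt}{{\boldsymbol{\theta}}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\bias}{bias}

\title{A short proof of the CLT for Linear Spectral Statistics of sums of
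Separable Covariance Components with commuting scaling matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S_n=\frac1nXX^*$ with $X=\sum_{r=1}^KA_r^{1/2}Z_rB_r^{1/2}$, where $K$ is fixed, the $Z_r$ are $p\times n$ and $p/n\to c\in(0,\infty)$. Assume that $\{A_r\}$ and $\{B_r\}$ are two commuting families of non-random positive semi-definite matrices with bounded norms and convergent joint spectral distributions. Assume also that the entries of the $Z_r$ are independent and centered, have the second moments and the absolute fourth moment of a standard real or complex Gaussian, and satisfy a fourth order Lindeberg condition; in the real case $A_r,B_r$ are real. Hazarika and Paul obtained a central limit theorem for the linear spectral statistics of $S_n$ with analytic test functions. We give a short proof of their theorem, correcting some misprints in its statement. For Gaussian entries, one integration by parts identity yields normality, the mean and the covariance together. General entries are handled by a replacement argument in which third moments drop out by parity. The proof uses no truncation, martingales, tightness estimates or a priori bounds on extreme eigenvalues.
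\end{abstract}

\section{Introduction}

Many procedures of multivariate analysis are based on a linear spectral statistic (LSS) of a sample covariance matrix $S_n$, that is, on a sum
$$\tr f(S_n)=\sum_{i=1}^pf(\lambda_i(S_n))$$
over its eigenvalues. When the dimension $p$ is proportional to the sample size $n$, the leading term of this sum is given by the limiting spectral distribution (LSD). The next term is random and of order one, and a central limit theorem (CLT) for it is what calibrates the procedure.

For independent observations such a CLT was proved by Bai and Silverstein \cite{BS}, and it was extended by Najim and Yao \cite{NY}. Data with a separable covariance were treated in \cite{BLP,LYZ} and recently, with general fourth moments and by means of a linearization, in \cite{RHYC}. This note concerns a sum of $K$ separable components,
\begin{equation}\label{model}
S_n=\frac1nXX^*,\qquad X=\sum_{r=1}^KA_r^{1/2}Z_rB_r^{1/2},
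\end{equation}
in which the $A_r$ commute with each other and so do the $B_r$. Its LSD is described in \cite{HPLSD}. For real Gaussian $Z_r$, Xie and Johnstone \cite{XJ} proved a CLT that does not need the $A_r$ to commute. Hazarika and Paul \cite[Theorem 2.8]{HP} obtained the CLT, with explicit limiting mean and covariance, for bounded scaling matrices and independent entries with Gaussian fourth moment under a Lindeberg condition. Theirs is the only proof we know of in this generality.

That proof follows the scheme of \cite{BS,BLP}. It truncates the entries, compares them with Gaussian ones, and splits the Stieltjes transform into a random part and a bias. The random part requires a martingale CLT, leave-one-out and leave-two-out expansions and a tightness estimate. The bias requires a separate expansion. Since the contour of integration meets the real axis, tail bounds on the extreme eigenvalues are needed throughout.

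Our purpose is to prove the same theorem (Theorem \ref{main} below) by a much shorter route. Three points of the printed statement need to be corrected or made explicit, and Remark \ref{compare} lists them. The savings come from three observations. First, in the Gaussian case a single stability inequality, valid up to the real axis with a polynomial loss, controls every error term. The bias and the covariance then appear in the same identity, as two derivatives of one log-determinant. Second, the third moment terms in the comparison with Gaussian entries are bounded by an odd function of the entries that behaves like a normalized trace, and such a function is small. Third, the absence of outlying eigenvalues need not be known in advance: it follows from the smoothed CLT for the test function $f=1$.

The tools themselves are not new. The use of Gaussian integration by parts and the Poincar\'e inequality to derive a differential equation for the characteristic function comes from \cite{HKLNP,LP}. The calculation in Section \ref{sec:gauss} is a global, Gaussian counterpart of the one made for Wigner-type matrices in \cite{LLS}, with Lemma \ref{stability} in place of local laws. That lemma is a quantitative form of the hyperbolic contraction argument for the vector Dyson equation; see \cite{AEK}. A log-determinant variance appears in \cite{HLN}, and for $K=1$ the logarithmic form of the bias appears in \cite{RHYC}. Allowing polynomial losses in $1/\Im z$, and excluding outliers with a smooth cutoff, are ideas of Haagerup and Thorbj{\o}rnsen \cite{HT}; see also \cite{NY}. The interpolation in Section \ref{sec:general} is that of Knowles and Yin \cite{KY}. In \cite{KY,Yang} the third moment terms are controlled in the course of proving anisotropic local laws, whereas here the elementary Lemma \ref{odd} suffices.

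Section \ref{sec:model} states the theorem and reduces it to a lemma on smoothed statistics. Section \ref{sec:sketch} outlines the proof of that lemma, and Sections \ref{sec:essential}--\ref{sec:general} carry it out. Appendix \ref{app:known} records the standard results we quote. Appendix \ref{app:det} proves the deterministic facts behind the statement. No result of \cite{HP} is used.

\section{Model and preliminaries}\label{sec:model}

\textbf{Notation:} We write $[n]=\{1,\dots,n\}$ and $\CC_+=\{z:\Im z>0\}$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The maximum norm of a vector, and the matrix norm it induces, are $\|\cdot\|_\infty$. Products and quotients of vectors are entrywise, and $\be_a$ is a standard basis vector. For a function of two variables, $\partial_1$ and $\partial_2$ are its partial derivatives. Constants $C$ do not depend on $n$ or on matrix indices.

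Let $S_n$ be as in \eqref{model}, with $K$ fixed and $Z_r=(z^{(r)}_{ij})$ of size $p\times n$. We assume the following.
\begin{enumerate}
\item[\textbf{C1}] $c_n:=p/n\to c\in(0,\infty)$.
\item[\textbf{C2}] $\{A_r\}_{r=1}^K$ and $\{B_r\}_{r=1}^K$ are two commuting families of non-random positive semi-definite matrices of norm at most $\tau$. With $\bl_1,\dots,\bl_p$ and $\bt_1,\dots,\bt_n\in[0,\tau]^K$ denoting their joint eigenvalues, $H_n:=\frac1p\sum_i\delta_{\bl_i}\to H$ and $G_n:=\frac1n\sum_j\delta_{\bt_j}\to G$ weakly.
\item[\textbf{C3}] The innovations $z^{(r)}_{ij}$ are independent, with mean $0$ and variance $1$, and for every $\delta>0$,
$$\frac1{n^2}\sum_{r,i,j}\E|z^{(r)}_{ij}|^4\mathbf 1_{\{|z^{(r)}_{ij}|>\delta\sqrt n\}}\longrightarrow0.$$
\item[\textbf{C4}] Either $Z_r,A_r,B_r$ are real and $\E|z_{ij}^{(r)}|^4=3$ (\textbf{real case}, $\kappa=1$), or $\E(z_{ij}^{(r)})^2=0$ and $\E|z_{ij}^{(r)}|^4=2$ (\textbf{complex case}, $\kappa=0$).
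\end{enumerate}
The innovations need not be identically distributed, and nothing is assumed about their third moments.

\subsection{The LSD and the Finite Sample Solutions}

For $z\in\CC\setminus[0,\infty)$, the letter $\zeta$ always denotes the square root of $z$ in $\CC_+$. By Theorem \ref{qve}, the system
\begin{equation}\label{dyson}
-\frac1{m_\bl}=\zeta+\int\bl^\top\bt\,\underline m_\bt\,dG(\bt),\qquad
-\frac1{\underline m_\bt}=\zeta+c\int\bl^\top\bt\,m_\bl\,dH(\bl),
\end{equation}
where $\bl,\bt\in[0,\tau]^K$, has a unique bounded solution with values in $\CC_+$, and its components are Stieltjes transforms in $\zeta$ of symmetric probability measures. Let $\nu_\bl,\underline\nu_\bt$ be the images of these measures under $x\mapsto x^2$, and let $s_\bl(z),\underline s_\bt(z)$ be their Stieltjes transforms. Then $m_\bl=\zeta s_\bl(z)$ and $\underline m_\bt=\zeta\underline s_\bt(z)$. With
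$$\bh=\int\bl\,s_\bl\,dH,\qquad\bg=\int\bt\,\underline s_\bt\,dG,\qquad\beta_\bt=-z\underline s_\bt,$$
equation \eqref{dyson} becomes
\begin{equation}\label{system}
s_\bl(z)=\frac{-1}{z(1+\bl^\top\bg(z))},\qquad\beta_\bt(z)=\frac1{1+c\,\bt^\top\bh(z)}.
\end{equation}
This is the system of \cite{HPLSD,HP}, and $F:=\int\nu_\bl\,dH$ is the LSD $F^{c,H,G}$. We also need the $K\times K$ matrices
\begin{equation}\label{UW}
U(z,w)=\int\bl\bl^\top s_\bl(z)s_\bl(w)\,dH,\qquad W(z,w)=\int\bt\bt^\top\beta_\bt(z)\beta_\bt(w)\,dG,
\end{equation}
called $U_{2,2}$ and $W_2$ in \cite{HP}. Replacing $(c,H,G)$ by $(c_n,H_n,G_n)$ defines $\bh_n,\bg_n,F_n,U_n,W_n$. The next lemma is proved in Appendix \ref{app:det}.

\begin{lemma}\label{det}
Assume \textbf{C1} and \textbf{C2}.
\begin{enumerate}
\item $F_n\to F$ weakly, and $U_n\to U$, $W_n\to W$ locally uniformly on $(\CC\setminus\R)^2$.
\item If $v_-\le\bl_i^\top\bt_j\le v_+$ for all $i,j$, where $v_-\ge0$, then
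$$\supp F_n\subset[v_-(1-\sqrt{c_n})_+^2,\;v_+(1+\sqrt{c_n})^2].$$
\item $U$ and $W$ extend holomorphically to $(\CC\setminus\supp F)^2$, and there the spectral radius of $cUW$ is less than $1$.
\end{enumerate}
\end{lemma}

\subsection{Main Result}

By part (3), the function
$$\ell(z,w):=-\tr\log\bigl(I-cU(z,w)W(z,w)\bigr)=\sum_{k\ge1}\frac1k\tr(cUW)^k$$
is single-valued, holomorphic and symmetric on $(\CC\setminus\supp F)^2$. Put
\begin{equation}\label{biasker}
\bias(z)=\partial_1\ell(z,z)=\frac12\frac d{dz}\ell(z,z),\qquad\ker(z,w)=\partial_1\partial_2\ell(z,w).
\end{equation}
Call a compact interval $J$ \emph{admissible} if each neighborhood of $J$ contains $\supp F_n$ for all large $n$. Such an interval contains $\supp F$, by part (1). By part (2), one admissible interval is
\begin{equation}\label{J0}
J_0=\Bigl[(1-\sqrt c)_+^2\,K\min_r\liminf_n\lambda_{\min}(A_r)\lambda_{\min}(B_r),\ \
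(1+\sqrt c)^2\sum_r\limsup_n\|A_r\|\|B_r\|\Bigr].
\end{equation}
Finally, let $\xi_n=p(F^{S_n}-F_n)$, where $F^{S_n}$ is the empirical spectral distribution of $S_n$.

\begin{theorem}\label{main}
Assume \textbf{C1}--\textbf{C4}. Let $J$ be admissible, for instance $J=J_0$, and let $f_1,\dots,f_N:\R\to\R$ be Borel functions that are analytic on an open interval containing $J$. Then $(\int f_j\,d\xi_n)_{j\in[N]}$ converges in distribution to a Gaussian vector $(\mathcal G_j)_{j\in[N]}$ with
\begin{align}
\E\mathcal G_j&=-\frac\kappa{2\pi\ii}\oint f_j(z)\bias(z)\,dz,\label{mean}\\
\operatorname{Cov}(\mathcal G_j,\mathcal G_k)&=-\frac{1+\kappa}{4\pi^2}\oint\!\!\oint f_j(z)f_k(w)\ker(z,w)\,dz\,dw.\label{cov}
\end{align}
Each contour may be any positively oriented simple closed curve around $\supp F$, on and inside which the test function is holomorphic.
\end{theorem}

\begin{remark}\label{compare}
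This is Theorem 2.8 of \cite{HP}, with the same kernel, subject to three clarifications.
\begin{enumerate}
\item \emph{The mean.} We check in Appendix \ref{app:bias} that $\bias(z)$ is the function $m_2(z)$ obtained at the end of Section 6 of \cite{HP}, once an index is put in its proper place. The restatement of $m_2$ in (A.9) of that paper has a coefficient $-1$ where Section 6 correctly has $+c$.
\item \emph{The interval.} In terms of the endpoints $e_l,e_r$ of \cite{HP}, we have $J_0=[e_l/K,e_r/K]$. Theorem \ref{main} covers all functions analytic on $\R$. It also covers all functions analytic near $[e_l,e_r]$ whenever that interval is admissible, which the proof in \cite{HP} takes to be the case. This is true if $K=1$ or $e_l=0$, but in general $e_l$ must be replaced by $e_l/K$. Indeed, if $K\ge2$, $c<1$ and all $A_r,B_r$ are identity matrices, then $F$ is a Mar\v{c}enko--Pastur law with support $J_0$. For an interior point $x_0<e_l$ of $J_0$, the function $|x-x_0|^{-1}$ is analytic near $[e_l,e_r]$ but is not $F_n$-integrable for large $n$.
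\item \emph{The complex case.} The moments of the real and imaginary parts are prescribed separately in \cite{HP}. When the two parts are independent, as is implicit there, those conditions imply \textbf{C4}. Some joint condition is necessary, because equal real and imaginary parts reproduce the real case.
\end{enumerate}
\end{remark}

\subsection{Construction of the Cutoff}

Let $f$ be a test function as in the theorem. Take $\chi\in C_c^\infty(\R)$ with $0\le\chi\le1$, equal to $1$ near $J$ and supported in the interval where $f$ is analytic. For a large absolute constant $q$, put
$$\widetilde\chi(x+\ii y)=\rho(y)\sum_{k=0}^q\chi^{(k)}(x)\frac{(\ii y)^k}{k!},\qquad
\omega(dz)=\frac1\pi f(z)\,\bar\partial\widetilde\chi(z)\,dx\,dy.$$
Here $\bar\partial=\frac12(\partial_x+\ii\partial_y)$, and $\rho\in C_c^\infty(\R)$ equals $1$ near $0$ and has support so small that $f$ is holomorphic near $\supp\widetilde\chi$. The density of $\omega$ has compact support, vanishes near $J$, and is bounded by $C|\Im z|^q$. The Cauchy--Pompeiu (Helffer--Sj\"ostrand) formula and Stokes' theorem give
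\begin{equation}\label{HS}
\chi(x)f(x)=\int\frac{\omega(dz)}{x-z}\quad(x\in\R),\qquad
\int\Psi\,d\omega=-\frac1{2\pi\ii}\oint f(z)\Psi(z)\,dz
\end{equation}
for every $\Psi$ holomorphic off $\supp F$. The second identity is obtained first for a contour around $J$ inside $\{\widetilde\chi=1\}$, and then for the contours of the theorem by Cauchy's theorem. The smoothed statistic is therefore
\begin{equation}\label{L}
L:=\int\chi f\,d\xi_n=\int M_n(z)\,\omega(dz),\qquad M_n(z):=\int\frac{d\xi_n(x)}{x-z}.
\end{equation}

\begin{lemma}\label{wrapper}
Under \textbf{C1}--\textbf{C4}, $L$ converges in distribution to the normal law with mean and variance
$$\mu=\kappa\int\bias(z)\,\omega(dz),\qquad v=(1+\kappa)\iint\ker(z,w)\,\omega(dz)\,\omega(dw).$$
\end{lemma}

\subsection{Proof of Theorem \ref{main}}

By \eqref{HS}, $\mu$ and $v$ are the right sides of \eqref{mean} and \eqref{cov} with $f_j=f_k=f$.

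Take $f=1$ first. Then $\mu=v=0$, since the functions in \eqref{biasker} are derivatives of single-valued functions. For large $n$ we have $\int\chi\,dF_n=1$, so Lemma \ref{wrapper} says that
$$\sum_{i=1}^p\bigl(1-\chi(\lambda_i(S_n))\bigr)\longrightarrow0\quad\text{in probability}.$$
The terms are nonnegative, and an eigenvalue outside $\supp\chi$ contributes $1$. As $\supp\chi$ can be taken arbitrarily close to $J$, each neighborhood of $J$ contains all eigenvalues of $S_n$ with probability tending to one.

For general $f$ it follows that $\int f\,d\xi_n=L$ with probability tending to one. Lemma \ref{wrapper}, applied to real linear combinations of $f_1,\dots,f_N$, and the Cram\'er--Wold device complete the proof. \qed

\section{Proof Sketch}\label{sec:sketch}

The proof of Lemma \ref{wrapper} has three steps.
\begin{enumerate}
\item Section \ref{sec:essential} writes $M_n$ in terms of the resolvent of a Hermitian matrix that is linear in the innovations. It bounds the inverse $\Gamma$ of the stability operator and expresses the derivative of the log-determinant through $\Gamma$.
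\item Section \ref{sec:gauss} treats Gaussian innovations. Integration by parts with the weight $e^{\ii tL}$ shows that $\varphi_n(t)=\E e^{\ii tL}$ satisfies $\varphi_n'=(\ii\mu-tv)\varphi_n+o(1)$.
\item Section \ref{sec:general} shows that $\varphi_n(t)$ changes by $o(1)$ when the Gaussian innovations are replaced by the given ones.
\end{enumerate}

\section{Essential Quantities and Results}\label{sec:essential}

Define the $(p+n)\times(p+n)$ matrices
$$Y=\frac1{\sqrt n}\begin{pmatrix}0&X\\X^*&0\end{pmatrix},\qquad R(z)=(Y-\zeta)^{-1},\qquad
\Sigma=(\sigma_{ab})=\frac1n\begin{pmatrix}0&\mathsf A\mathsf B^\top\\\mathsf B\mathsf A^\top&0\end{pmatrix},$$
where $\mathsf A$ has rows $\bl_i^\top$ and $\mathsf B$ has rows $\bt_j^\top$. Thus $0\le\sigma_{ab}\le C/n$. Let $m(z)\in\CC_+^{p+n}$ list the values $m_{\bl_i}$ and $\underline m_{\bt_j}$ of the solution of \eqref{dyson} for $(c_n,H_n,G_n)$. Then
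\begin{equation}\label{vde}
-1/m=\zeta+\Sigma m,\qquad\Im m=|m|^2(\Im\zeta+\Sigma\,\Im m).
\end{equation}
Summing $1+\zeta m_a=-m_a(\Sigma m)_a$ over each of the two blocks of indices gives
\begin{equation}\label{sumrule}
p+\zeta\sum_{a\le p}m_a=n+\zeta\sum_{a>p}m_a.
\end{equation}
The diagonal blocks of $R$ are $\zeta(S_n-z)^{-1}$ and $\zeta(\frac1nX^*X-z)^{-1}$, so \eqref{sumrule} also holds with $R_{aa}$ in place of $m_a$. Hence
\begin{equation}\label{Mn}
M_n(z)=\frac1{2\zeta}\sum_{a=1}^{p+n}\Delta_a,\qquad\Delta_a:=R_{aa}(z)-m_a(z).
\end{equation}

\textbf{Note on notation:} From now on $z,w$ range over a bounded subset of $\CC\setminus\R$. We write $\cO(\varepsilon_n)$ for a quantity bounded by $C\varepsilon_n|\Im z|^{-k}|\Im w|^{-k}$, where $k$ is an absolute constant. Since $\Im\zeta\ge|\Im z|/C$, each of $\|R\|$, $1/\zeta$, $m_a$ and $1/m_a$ is $\cO(1)$. By Cauchy's estimate, such a bound on a holomorphic function passes to its derivatives. Only finitely many exponents $k$ occur below, and we take $q$ larger than all of them, so that the bounds can be integrated against $\omega$ in each variable.

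\begin{lemma}\label{stability}
Let $\varepsilon>0$, and let $u,\tilde u\in\CC_+^{p+n}$ both satisfy the entrywise inequality $\Im u\ge|u|^2(\varepsilon+\Sigma\,\Im u)$. Then $\diag(u\tilde u)^{-1}-\Sigma$ is invertible, and its inverse has $\|\cdot\|_\infty$ norm at most $\varepsilon^{-2}$.
\end{lemma}

\begin{proof}
Put $y=\Im u$ and $\tilde y=\Im\tilde u$. Given a vector $x$, let $t=\max_b|x_b|/\sqrt{y_b\tilde y_b}$, attained at $b=a$. By the hypothesis and the Cauchy--Schwarz inequality,
$$\frac{|x_a|}{|u_a\tilde u_a|}\ge t\sqrt{(\varepsilon+\Sigma y)_a(\varepsilon+\Sigma\tilde y)_a}
\ge t\Bigl(\varepsilon+\sum_b\sigma_{ab}\sqrt{y_b\tilde y_b}\Bigr)\ge t\varepsilon+|(\Sigma x)_a|.$$
So $\|(\diag(u\tilde u)^{-1}-\Sigma)x\|_\infty\ge t\varepsilon$. The hypothesis also gives $y_b,\tilde y_b\le1/\varepsilon$, whence $t\ge\varepsilon\|x\|_\infty$.
\end{proof}

By \eqref{vde} the lemma applies to $m(z)$ and $m(w)$. With $\Lambda=\diag(m(z)m(w))$, the symmetric matrix
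\begin{equation}\label{Gamma}
\Gamma(z,w):=(\Lambda^{-1}-\Sigma)^{-1}\quad\text{satisfies}\quad\|\Gamma(z,w)\|_\infty=\cO(1),\qquad m'(z)=\frac1{2\zeta}\Gamma(z,z)\mathbf 1.
\end{equation}
The last identity, in which $\mathbf 1$ is the vector of ones, is the derivative of \eqref{vde} in $z$.

\begin{lemma}\label{logdet}
The determinant of $I-c_nU_nW_n$ does not vanish on $(\CC\setminus\R)^2$, and every local branch $\ell_n$ of $-\log\det(I-c_nU_nW_n)$ satisfies
\begin{equation}\label{dl}
\partial_1\ell_n(z,w)=\sum_a\frac{m_a'(z)}{m_a(z)}\bigl(\Gamma(z,w)\Sigma\bigr)_{aa}=\cO(1).
\end{equation}
Moreover $\partial_1\ell_n\to\partial_1\ell$ and $\partial_1\partial_2\ell_n\to\partial_1\partial_2\ell$ pointwise.
\end{lemma}

\begin{proof}
Let $\Lambda_1,\Lambda_2$ be the diagonal blocks of $\Lambda$. Take a Schur complement and use $\det(I-PQ)=\det(I-QP)$. Since $m_\bl=\zeta s_\bl$ and $\underline m_\bt=-\beta_\bt/\zeta$, we get
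$$0\ne\det(I-\Lambda\Sigma)=\det\Bigl(I_K-\frac{\mathsf A^\top\Lambda_1\mathsf A}n\,\frac{\mathsf B^\top\Lambda_2\mathsf B}n\Bigr)=\det(I_K-c_nU_nW_n).$$
The logarithmic derivative of the first determinant gives the identity in \eqref{dl}, because $\Lambda\Sigma(I-\Lambda\Sigma)^{-1}=\Gamma\Sigma$. Each summand is $\cO(1/n)$ by \eqref{Gamma}. The convergence follows from parts (1) and (3) of Lemma \ref{det}.
\end{proof}

\section{Bias and Covariance under Gaussian innovations}\label{sec:gauss}

In this section the innovations are standard real ($\kappa=1$) or complex ($\kappa=0$) Gaussians. By orthogonal or unitary invariance we may take all $A_r,B_r$ diagonal. The entries $Y_{ab}$, $a\le b$, are then independent centered Gaussians with $\E|Y_{ab}|^2=\sigma_{ab}$ and $\E Y_{ab}^2=\kappa\sigma_{ab}$. For a $C^1$ function $\Psi(Y)$ with Lipschitz constant $\operatorname{Lip}\Psi$ in the Frobenius norm, Lemma \ref{gausstools} gives
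\begin{equation}\label{tools}
\E[Y_{ab}\Psi]=\sigma_{ab}\,\E[D_{ab}\Psi],\qquad\E|\Psi-\E\Psi|^2\le\frac Cn(\operatorname{Lip}\Psi)^2.
\end{equation}
Here $D_{ab}$ is $\partial/\partial Y_{ab}$ in the real case and $\partial/\partial\overline{Y_{ab}}$ in the complex case, so that
$$D_{ab}R=-R(\be_b\be_a^\top+\kappa\,\be_a\be_b^\top)R.$$
For a matrix $P$ write $\langle P\rangle_a=\sum_b\sigma_{ab}P_{bb}$, and put
$$T_a(z,w)=\sum_b\sigma_{ab}R_{ab}(w)R_{ba}(z)=\cO(1/n).$$
Let $\Phi(Y)$ be bounded, $C^1$ and Lipschitz. Multiply $1+\zeta R_{aa}=\sum_bY_{ab}R_{ba}$ by $\Phi$ and integrate by parts. Since $R$ is symmetric when $\kappa=1$, we obtain the basic identity
\begin{equation}\label{loop}
\E\bigl[\Phi\,(1+\zeta R_{aa}+R_{aa}\langle R\rangle_a)\bigr]=-\kappa\,\E[\Phi\,T_a(z,z)]+\sum_b\sigma_{ab}\,\E[R_{ba}D_{ab}\Phi].
\end{equation}

\subsection{Concentration of the resolvent}

\begin{lemma}\label{conc}
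The following estimates hold in $L^2$ norm:
$$\Delta_a=\cO(n^{-1/2}),\qquad(\Sigma\Delta)_a=\cO(n^{-1}),\qquad T_a(z,w)-(\Gamma(z,w)\Sigma)_{aa}=\cO(n^{-3/2}).$$
\end{lemma}

\begin{proof}
The functions $R_{aa}$, $\langle R\rangle_a$ and $T_a$ have Lipschitz constants $\cO(1)$, $\cO(n^{-1/2})$ and $\cO(n^{-1})$. By \eqref{tools} their standard deviations have the three stated orders, so only the means remain.

Let $u_a=\E R_{aa}$. Taking $\Phi=1$ in \eqref{loop} gives $1+\zeta u_a+u_a(\Sigma u)_a=\cO(1/n)$. From $1=\be_a^\top(Y-\zeta)R\be_a$ and the Cauchy--Schwarz inequality,
$$1\le\E\|(Y-\bar\zeta)\be_a\|^2\;\E\|R\be_a\|^2\le C\,\Im u_a/\Im\zeta,$$
so $1/u_a=\cO(1)$. Therefore $-1/u=\zeta+\Sigma u+\delta$ with $\|\delta\|_\infty=\cO(1/n)$. Subtracting \eqref{vde},
$$\bigl(\diag(um)^{-1}-\Sigma\bigr)(u-m)=\delta.$$
If $\|\delta\|_\infty\le\Im\zeta/2$, then Lemma \ref{stability} with $\varepsilon=\Im\zeta/2$ gives $\|u-m\|_\infty\le4\|\delta\|_\infty/(\Im\zeta)^2$. Otherwise the same bound holds because $\|u-m\|_\infty\le2/\Im\zeta$. Thus $\E\Delta_a=\cO(1/n)$, and the first two estimates follow.

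For the third, fix an index $k$ and put $P=R(w)\diag\bigl((\sigma_{bk})_b\bigr)R(z)$. Then $P_{kk}=T_k(z,w)$ and $\|P\|=\cO(1/n)$. If $\zeta_w$ is the square root of $w$ in $\CC_+$, then $\zeta_wP_{aa}+\sigma_{ak}R_{aa}(z)=\sum_bY_{ab}P_{ba}$. Integration by parts gives
$$\E\Bigl[\bigl(\zeta_w+\langle R(w)\rangle_a\bigr)P_{aa}+R_{aa}(z)\bigl(\sigma_{ak}+\langle P\rangle_a\bigr)\Bigr]
=-\kappa\sum_b\sigma_{ab}\,\E\bigl[(R_{ba}(w)+R_{ba}(z))P_{ba}\bigr].$$
The right side is $\cO(n^{-2})$ by the Cauchy--Schwarz inequality. On the left, the first two estimates let us replace $\zeta_w+\langle R(w)\rangle_a$ by $-1/m_a(w)$ and $R_{aa}(z)$ by $m_a(z)$, at a cost of $\cO(n^{-3/2})$. After division by $-m_a(z)$, the vector $x=(\E P_{aa})_a$ satisfies
$$\bigl(\Gamma(z,w)^{-1}x\bigr)_a=\sigma_{ak}+\cO(n^{-3/2}).$$
By \eqref{Gamma}, $x_k=(\Gamma(z,w)\Sigma)_{kk}+\cO(n^{-3/2})$.
\end{proof}

\subsection{Proof of Lemma \ref{wrapper} for Gaussian innovations}

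Take $\Phi=e^{\ii tL}$, with $t$ in a bounded subset of $\R$, and let $\varphi_n(t)=\E\Phi$. We evaluate both sides of \eqref{loop}. On the left, \eqref{vde} gives
$$1+\zeta R_{aa}+R_{aa}\langle R\rangle_a=-m_a\bigl(\Gamma(z,z)^{-1}\Delta\bigr)_a+\Delta_a(\Sigma\Delta)_a,$$
and the last term is $\cO(n^{-3/2})$ in $L^1$ by Lemma \ref{conc}. On the right, \eqref{Mn} and $R'=R^2/(2\zeta)$ give $D_{ab}M_n(w)=-(1+\kappa)R'_{ab}(w)$. Hence, by \eqref{L},
$$\sum_b\sigma_{ab}R_{ba}(z)D_{ab}\Phi=-\ii t(1+\kappa)\,\Phi\int\partial_2T_a(z,w)\,\omega(dw).$$
By Lemma \ref{conc}, $\E[\Phi T_a(z,w)]=\varphi_n(t)(\Gamma(z,w)\Sigma)_{aa}+\cO(n^{-3/2})$. The error is holomorphic in $w$, so this estimate may be differentiated. Thus \eqref{loop} becomes
\begin{multline*}
m_a(z)\,\E\bigl[\Phi\,(\Gamma(z,z)^{-1}\Delta)_a\bigr]\\
=\varphi_n(t)\Bigl(\kappa\,(\Gamma(z,z)\Sigma)_{aa}+\ii t(1+\kappa)\int\partial_w(\Gamma(z,w)\Sigma)_{aa}\,\omega(dw)\Bigr)+\cO(n^{-3/2}).
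\end{multline*}
Multiply by $m_a'(z)/m_a(z)$ and sum over $a$. By \eqref{Gamma} and \eqref{Mn}, $m'(z)^\top\Gamma(z,z)^{-1}\Delta=M_n(z)$. Together with \eqref{dl}, this yields
\begin{equation}\label{stein}
\E[\Phi\,M_n(z)]=\varphi_n(t)\Bigl(\kappa\,\partial_1\ell_n(z,z)+\ii t(1+\kappa)\int\partial_1\partial_2\ell_n(z,w)\,\omega(dw)\Bigr)+\cO(n^{-1/2}).
\end{equation}
Now integrate against $\omega(dz)$. By Lemma \ref{logdet} and dominated convergence,
$$\varphi_n'(t)=\ii\,\E[\Phi L]=(\ii\mu-tv)\varphi_n(t)+o(1),$$
uniformly for bounded $t$. So the derivative of $e^{-\ii\mu t+vt^2/2}\varphi_n(t)$ tends to zero locally uniformly, and $\varphi_n(t)\to e^{\ii\mu t-vt^2/2}$. By L\'evy's continuity theorem the limit is a characteristic function, which forces $\mu\in\R$ and $v\ge0$, and $L$ converges to the stated law. \qed

\section{Extension to non-Gaussian innovations}\label{sec:general}

We return to the original basis. Index the innovations by $\alpha=(r,i,j)$, and regard $Y$, $R$ and $\Phi=e^{\ii tL}$, for fixed real $t$, as functions of an arbitrary array $x=(x_\alpha)\in\CC^{Kpn}$. Note that $|\Phi|=1$ and $\Phi(-x)=\Phi(x)$. Let $\partial_\alpha,\bar\partial_\alpha$ be the Wirtinger derivatives in $x_\alpha$, and let $\partial_\alpha^{(l)}$ stand for any product of $l$ of them. With the column vectors $u_i=(A_r^{1/2}\be_i,0)$ and $v_j=(0,B_r^{1/2}\be_j)$,
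\begin{equation}\label{dR}
\partial_\alpha R=-n^{-1/2}Ru_iv_j^*R,\qquad\bar\partial_\alpha R=-n^{-1/2}Rv_ju_i^*R.
\end{equation}
So $\partial^{(l)}_\alpha R$ is a sum of $l!$ matrices of rank at most one and norm $\cO(n^{-l/2})$. Since $L=\int\frac{\tr R(z)}{2\zeta}\,\omega(dz)+\text{const}$, we have, uniformly in $x$,
\begin{equation}\label{derivs}
\|\partial_\alpha^{(l)}R\|_*=\cO(n^{-l/2}),\qquad|\partial_\alpha^{(l)}\Phi|\le Cn^{-l/2}\qquad(1\le l\le5).
\end{equation}

Let $Z^1$ be the given array and $Z^0$ the standard Gaussian array with the same $\kappa$. For $s\in[0,1]$, let $Z^s$ have independent entries with laws $s\,\mathrm{Law}(Z^1_\alpha)+(1-s)\,\mathrm{Law}(Z^0_\alpha)$. The moments $\E(Z_\alpha^s)^a(\overline{Z^s_\alpha})^b$ of order $a+b\le4$ are bounded, and they do not depend on $s$ unless
\begin{equation}\label{unmatched}
a+b\in\{3,4\}\quad\text{and}\quad a\ne b.
\end{equation}

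\subsection{Analysis of the unmatched moments}

\begin{lemma}\label{odd}
If $(a,b)$ satisfies \eqref{unmatched}, then $\sum_\alpha|\E\,\partial_\alpha^a\bar\partial_\alpha^b\Phi(Z^s)|\le Cn^{-1/8}$, uniformly in $s$.
\end{lemma}

\begin{proof}
Fix $r$, put $k=a+b$, and define a $p\times n$ matrix $\cN(x)$ by
$$\partial_\alpha^a\bar\partial_\alpha^b\Phi=n^{-k/2}\,\Phi\,\cN_{ij},\qquad\alpha=(r,i,j).$$
We claim that for every $x$ and every index $\alpha'$,
\begin{equation}\label{Nbounds}
\|\cN\|\le C,\qquad\|\partial_{\alpha'}^{(l)}\cN\|_*\le Cn^{-l/2}\quad(1\le l\le3).
\end{equation}
By \eqref{dR} and the chain rule, $\cN_{ij}$ is a fixed linear combination of integrals, against copies of $\omega(dz)/(2\zeta)$, of products of $k$ factors of the forms
$$u_i^*Pu_i,\qquad v_j^*Pv_j,\qquad u_i^*Pv_j,\qquad v_j^*Pu_i,$$
where each $P$ is a resolvent $R$ or its square. In each product the column $u_i$ occurs $a$ times and the row $u_i^*$ occurs $b$ times. As $a\ne b$, at least one factor is of the third or fourth form. Viewed as a matrix in $(i,j)$, the product is therefore a nonempty Hadamard product of matrices $(u_i^*Pv_j)_{ij}$ or $(v_j^*Pu_i)_{ij}$, multiplied on the left by matrices $\diag(u_i^*Pu_i)$ and on the right by matrices $\diag(v_j^*Pv_j)$. Each of these matrices is linear in $P$, with operator norm at most $\tau\|P\|$ and nuclear norm at most $\tau\|P\|_*$. Lemma \ref{schur} now gives the first bound in \eqref{Nbounds}. For the second, apply the Leibniz rule and \eqref{derivs}, estimating one differentiated factor in nuclear norm and all other factors in operator norm.

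Let $\cM=\E[\Phi\,\cN(Z^s)]$, a non-random matrix with $\|\cM\|\le C$. The part of the sum with the given $r$ is
\begin{equation}\label{sumM}
n^{-k/2}\sum_{i,j}|\cM_{ij}|\le Cn^{1-k/2}\|\cM\|_F.
\end{equation}
If $k=4$ this is at most $Cn^{-1/2}$. If $k=3$, consider the function $\psi(x)=\frac1n\tr(\cN(x)\cM^*)$, for which
$$\frac1n\|\cM\|_F^2=\E[\Phi\,\psi(Z^s)]\le\bigl(\E|\psi(Z^s)|^2\bigr)^{1/2}.$$
By \eqref{Nbounds}, $|\psi|\le C$ and $|\partial^{(l)}_{\alpha'}\psi|\le Cn^{-1-l/2}$ for $1\le l\le3$. Since $\Phi$ is even, $\cN$ and $\psi$ are odd. So $\E\psi(Z^0)=0$, and the Poincar\'e inequality gives $\E|\psi(Z^0)|^2\le Cn^2n^{-3}$.

Now replace the entries of $Z^0$ by those of $Z^s$, one at a time. Moments of order at most two agree, and the third derivatives of $|\psi|^2$ in any one entry are at most $Cn^{-5/2}$. By Taylor's formula, each of the $Kpn$ replacements changes $\E|\psi|^2$ by at most $Cn^{-5/2}$. Hence $\E|\psi(Z^s)|^2\le Cn^{-1/2}$. It follows that $\|\cM\|_F\le Cn^{3/8}$, and \eqref{sumM} is at most $Cn^{-1/8}$.
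\end{proof}

\subsection{Proof of Lemma \ref{wrapper} in general}

For $y\in\CC$, let $\phi_\alpha(y)$ be the expectation of $\Phi$ at the array $Z^s$ with its entry $\alpha$ set equal to $y$. The expectation $\E\Phi(Z^s)$ is linear in the law of each entry, so
\begin{equation}\label{russo}
\frac d{ds}\E\Phi(Z^s)=\sum_\alpha\bigl(\E\phi_\alpha(Z^1_\alpha)-\E\phi_\alpha(Z^0_\alpha)\bigr).
\end{equation}
By \eqref{derivs} and Taylor's formula,
$$\Bigl|\phi_\alpha(y)-\sum_{a+b\le4}\frac{y^a\bar y^b}{a!\,b!}\,\partial^a\bar\partial^b\phi_\alpha(0)\Bigr|\le\frac{C|y|^4}{n^2}\min\Bigl(1,\frac{|y|}{\sqrt n}\Bigr).$$
Splitting at $|y|=\delta\sqrt n$ and using \textbf{C3}, the remainders contribute at most $C\delta+o(1)$ to \eqref{russo} for every $\delta>0$, hence $o(1)$. The polynomial terms cancel unless $(a,b)$ satisfies \eqref{unmatched}. For those pairs,
$$\E\,\partial_\alpha^a\bar\partial_\alpha^b\Phi(Z^s)=\E\,\partial^a\bar\partial^b\phi_\alpha(Z^s_\alpha)=\partial^a\bar\partial^b\phi_\alpha(0)+O(n^{-5/2}).$$
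This follows from \eqref{derivs} directly if $a+b=4$, and from a first order expansion and $\E Z^s_\alpha=0$ if $a+b=3$. By Lemma \ref{odd}, \eqref{russo} is therefore $o(1)$ uniformly in $s$. So $\E\Phi(Z^1)-\E\Phi(Z^0)\to0$, and Section \ref{sec:gauss} gives $\E e^{\ii tL}\to e^{\ii\mu t-vt^2/2}$ for the given innovations. \qed

\appendix

\section{A Few Standard Results}\label{app:known}

\begin{theorem}[{\cite[Theorem 2.1]{AEK}}]\label{qve}
Let $\pi$ be a finite measure on a space $\mathfrak X$, and let $\sigma\ge0$ be a bounded, symmetric, measurable kernel. For each $\zeta\in\CC_+$, the equation $-1/m_x=\zeta+\int\sigma(x,y)m_y\,\pi(dy)$ has a unique bounded solution $m:\mathfrak X\to\CC_+$. Each function $\zeta\mapsto m_x$ is the Stieltjes transform of a symmetric probability measure. These measures depend measurably on $x$ and are supported in a common compact interval.
\end{theorem}

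For \eqref{dyson}, $\mathfrak X$ consists of two copies of $[0,\tau]^K$ carrying $cH$ and $G$. The kernel is $\bl^\top\bt$ between the copies and zero within each.

\begin{lemma}[Integration by parts and Poincar\'e inequality; see \cite{LP}]\label{gausstools}
If $\gamma$ is a standard Gaussian vector in $\R^d$ and $\Psi$ is $C^1$ with bounded gradient, then $\E[\gamma_k\Psi(\gamma)]=\E[\partial_k\Psi(\gamma)]$ and $\E|\Psi(\gamma)-\E\Psi(\gamma)|^2\le\E\|\nabla\Psi(\gamma)\|^2$.
\end{lemma}

\begin{lemma}[Schur]\label{schur}
The Hadamard product satisfies $\|P\circ Q\|\le\|P\|\|Q\|$ and $\|P\circ Q\|_*\le\|P\|\|Q\|_*$. In particular, passing to the diagonal part of a square matrix increases neither norm.
\end{lemma}

The first inequality holds because $P\circ Q$ is a submatrix of $P\otimes Q$, and the second is its dual.

\section{Results related to the deterministic equations}\label{app:det}

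\subsection{Proof of Lemma \ref{det}}

\textbf{Proof of (1):} Fix $z$. The vectors $\zeta\bh_n$ and $\zeta\bg_n$ are bounded and have nonnegative imaginary parts. Along any subsequence on which they converge, the finite sample solutions $-(\zeta+\bl^\top\zeta\bg_n)^{-1}$ and $-(\zeta+c_n\bt^\top\zeta\bh_n)^{-1}$ converge uniformly on $[0,\tau]^K$. The limits are continuous, take values in $\CC_+$ and solve \eqref{dyson}, so they equal $m_\bl$ and $\underline m_\bt$ by uniqueness. Hence $U_n$, $W_n$ and the Stieltjes transform of $F_n$ converge pointwise to the claimed limits. They are holomorphic and locally uniformly bounded, so the convergence is locally uniform.

\textbf{Proof of (2):} Expand $m=-\sum_{k\ge0}\mu_k\zeta^{-2k-1}$ at infinity. The $k$-th moment of $F_n$ is the average of the first $p$ coordinates of the vector $\mu_k$. By \eqref{vde}, $\mu_0=\mathbf 1$ and $\mu_{k+1}=\sum_{l=0}^k\mu_l\,(\Sigma\mu_{k-l})$. So the moments can only increase when every $\bl_i^\top\bt_j$ is replaced by $v_+$. This replacement gives the Mar\v{c}enko--Pastur law with right edge $v_+(1+\sqrt{c_n})^2$, and the upper bound follows.

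For the lower bound we may assume $c_n<1$ and $v_->0$. Put $\alpha=\frac1n\sum_{a\le p}m_a$, $\beta=\frac1n\sum_{a>p}m_a$ and $e=\sqrt{v_-}(1-\sqrt{c_n})$. By \eqref{sumrule},
\begin{equation}\label{ab}
\alpha-\beta=\frac{1-c_n}\zeta,\qquad\Im\beta=\Im\alpha+\frac{(1-c_n)\Im\zeta}{|\zeta|^2},
\end{equation}
so $t:=\sqrt{\Im\alpha/\Im\beta}\le1$. Summing the second identity of \eqref{vde} over each block and using the Cauchy--Schwarz inequality, we get
$$\Im\alpha\ge\frac{v_-}{c_n}|\alpha|^2\,\Im\beta,\qquad\Im\beta\ge v_-|\beta|^2\,\Im\alpha.$$
Therefore
$$\frac{1-c_n}{|\zeta|}\le|\alpha|+|\beta|\le\frac{t\sqrt{c_n}+1/t}{\sqrt{v_-}}\le\frac{1+\sqrt{c_n}}{t\sqrt{v_-}},$$
that is, $e^2\,\Im\alpha\le|\zeta|^2\,\Im\beta$. With \eqref{ab} this gives $(e^2-|\zeta|^2)\,\Im\alpha\le\Im\zeta$. By Stieltjes inversion, the measure with transform $\alpha(\zeta)$ has no mass in $(-e,e)$. Its image under $x\mapsto x^2$ is $c_nF_n$.

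\textbf{Proof of (3):} Let $\Omega=\CC\setminus\supp F$. By \eqref{system},
$$c\int(1+zs_\bl)\,dH=-cz\,\bh^\top\bg=\int(1+z\underline s_\bt)\,dG,$$
so $\int\underline\nu_\bt\,dG=cF+(1-c)\delta_0$. Hence, for almost all $\bl$ and $\bt$, the measures $\nu_\bl$ and $x\,\underline\nu_\bt(dx)$ are carried by $\supp F$. It follows that $s_\bl$ and $\beta_\bt=1-\int\frac{x\,\underline\nu_\bt(dx)}{x-z}$ are holomorphic on $\Omega$ and locally bounded there, uniformly in $\bl,\bt$. So $\bh$, $z\bg=-\int\bt\beta_\bt\,dG$, $U$ and $W$ extend holomorphically. Also $s_\bl\ne0$ on $\Omega$, since $s_\bl\,(z+\bl^\top z\bg)=-1$.

The rest is the positivity argument of \cite[Appendix F]{HP}, arranged so as to include real points. The vector $y(z)=\iint\bl\,|x-z|^{-2}\,\nu_\bl(dx)\,dH$ is continuous on $\Omega$ and equals $\Im\bh/\Im z$ for $z\notin\R$. Taking imaginary parts in \eqref{system} gives
$$y(z)=\int\bl\,|s_\bl(z)|^2\,dH+cU(z,\bar z)W(z,\bar z)\,y(z),$$
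first for $z\notin\R$ and then on $\Omega$ by continuity. If $\lambda_r=0$ almost surely under $H$, then row $r$ of $UW$ vanishes, and deleting row and column $r$ of $UW$ does not change its nonzero eigenvalues. For all other $r$, the integral above has a positive $r$-th coordinate. By \eqref{UW} and the Cauchy--Schwarz inequality,
\begin{align*}
\sum_k\bigl|(cUW)_{rk}(z,w)\bigr|\sqrt{y_k(z)y_k(w)}
&\le\bigl((cUW)(z,\bar z)\,y(z)\bigr)_r^{1/2}\,\bigl((cUW)(w,\bar w)\,y(w)\bigr)_r^{1/2}\\
&<\sqrt{y_r(z)y_r(w)}.
\end{align*}
So the remaining matrix is a strict contraction in a weighted maximum norm. \qed

\subsection{Agreement with the bias formula of Hazarika and Paul}\label{app:bias}

Evaluate $U$ and $W$ at $(z,z)$. Following \cite{HP}, put $V=U(I-cWU)^{-1}$ and
\begin{align*}
U_{1,2}&=\int\bl\,s_\bl^2\,dH,&U_{2,3}&=\int\bl\bl^\top s_\bl^3\,dH,\\
U_{3,3}^{(r)}&=\int\lambda_r\,\bl\bl^\top s_\bl^3\,dH,&W_3^{(r)}&=\int\theta_r\,\bt\bt^\top\beta_\bt^3\,dG.
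\end{align*}
Let $E=I+cVW=(I-cUW)^{-1}$. The mean function of \cite[Section 6]{HP} is
$$m_2=d_0+c\,\mathbf d^\top(I-cWU)^{-1}WU_{1,2},$$
where $\mathbf d=(d_1,\dots,d_K)^\top$ and
\begin{align*}
d_0&=c\tr(WEU_{2,3})-c^2\sum_k\tr(VW_3^{(k)})\,(U_{1,2})_k,\\
d_r&=c\tr(WEU_{3,3}^{(r)})-c^2\sum_k\tr(VW_3^{(k)})\,U_{kr}.
\end{align*}
In their notation $EU_{2,3}=V_{2,3}$ and $EU^{(r)}_{3,3}=V_{3,3}[\cdot,\cdot,r]$. This slice is printed there as $V_{3,3}[r,\cdot,\cdot]$, although $r$ is the last index in the trace from which it arises. Their definition of $V_{3,3}$ also carries a superfluous third summation index, which we have dropped.

Let $\mathbf q=(z\bg)'$. Differentiating \eqref{system} gives $s_\bl'=s_\bl^2(1+\bl^\top\mathbf q)$ and $\beta_\bt'=-c\beta_\bt^2\,\bt^\top\bh'$. Hence $\bh'=U_{1,2}+U\mathbf q$ and $\mathbf q=cW\bh'$, so that $\mathbf q=c(I-cWU)^{-1}WU_{1,2}$. Moreover, at $(z,z)$,
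$$\partial_1U=U_{2,3}+\sum_rq_rU^{(r)}_{3,3},\qquad\partial_1W=-c\sum_k(U_{1,2}+U\mathbf q)_k\,W_3^{(k)}.$$
Since $EU=V$, we conclude that
$$\bias(z)=c\tr(WE\,\partial_1U)+c\tr(V\,\partial_1W)=d_0+\mathbf d^\top\mathbf q=m_2(z).$$

\end{document}
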